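# Posterior Retention of Prior Dependence Structures in Singular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Copulas allow almost any dependence structure to be built into a prior. In regular models, most of these structures are lost because the posterior copula becomes Gaussian as data accumulate. That argument does not cover overfitted mixtures, rank-deficient factor models, partially identified models or parameters on a boundary, where the posterior is not asymptotically normal and the prior may never be forgotten. We determine which smooth dependence structures can be retained by correctly specified analytic models with tight posteriors. Our results hold at every true parameter value and require neither identifiability nor nonsingular Fisher information. We first show that the posterior copula converges in distribution, to a limit that may be random and far from Gaussian. We then prove that if this limit equals a given smooth copula with positive probability, that copula is a product of three factors: a Gaussian copula induced by a nonsingular block of the Fisher information, an independence copula, and a conditional prior copula for completely unidentified parameters. In particular, no such model retains a $t$, Gumbel, Frank or positively dependent Clayton copula. The classification fails for infinitely differentiable models, for misspecified models and for subvectors of the parameter.

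## 1 Introduction

### 1.1 Overview of Prior Dependence

A prior for a parameter $\theta=(\theta_1,\dots,\theta_d)$ consists of $d$ marginal distributions and a dependence structure. Elfadaly and Garthwaite (2017) and Wilson (2018) developed procedures to elicit this structure with Gaussian and vine copulas. Such procedures demand considerable effort from experts, so it is natural to ask how much of the elicited structure remains once data are observed.

Hagar and Stevens (2023) posed this question and answered it for regular models. They deduced from the Bernstein–von Mises theorem that the posterior copula converges to the Gaussian copula of the inverse Fisher information. They called a prior dependence structure *chronically rejected* when its Kendall's $\tau$ values are incompatible with every such limit. They also suggested that chronic rejection may indicate that the likelihood is too simple for the dependence that was elicited.

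This suggestion raises a broader question. Could a sufficiently rich likelihood retain a non-Gaussian prior dependence structure? The models for which this seems most plausible are those in which the Bernstein–von Mises theorem fails.

### 1.2 Background on Copulas and Singular Models

If a random vector $X$ has continuous marginal distribution functions $F_1,\dots,F_d$, its copula is the distribution function of $(F_1(X_1),\dots,F_d(X_d))$. The copula is unchanged by strictly increasing transformations of the coordinates, and weak convergence of copulas is equivalent to uniform convergence (see Nelsen, 2006, for background). We write $C^{Ga}_R$ for the Gaussian copula with correlation matrix $R$.

We call a copula *smooth* if it has a density that is positive and twice continuously differentiable on $(0,1)^d$. Nondegenerate Gaussian and $t$-copulas are smooth. So are Gumbel, Frank and positively dependent Clayton copulas, along with vines assembled from these families.

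A model is singular at the true distribution if that distribution does not determine the parameter or if the Fisher information is degenerate. This occurs when a mixture has a superfluous component, a factor model has a superfluous factor, or a product of coefficients is zero. These parameter values often form a null set, but they are the ones that hypothesis tests and model selection procedures examine.

### 1.3 Developments with Nonregular Posteriors

Poirier (1998) and Moon and Schorfheide (2012) described how the conditional prior on an identified set persists in the posterior. Bochkina and Green (2014) obtained limits with Gaussian and gamma components for parameters on a boundary. Athreya and Hwang (2010) and Bras (2022) obtained non-Gaussian limits for Gibbs measures at isolated degenerate minima that admit a suitable rescaling.

The most general theory is due to Watanabe (2009, 2018). He used resolution of singularities to put the likelihood of an analytic model into a standard form. From it he derived the asymptotics of the marginal likelihood and a limiting *renormalized posterior*. This theory describes the fitted distribution. It does not track the ranks of the original coordinates, which determine the copula and may be spread over a continuum of scales. To our knowledge, neither the existence of a limiting posterior copula in this generality nor any restriction on its form has been established.

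### 1.4 Contributions

Theorem 1 shows that the posterior copula of an analytic model converges in distribution. It constructs the limit and identifies the part of the prior that matters asymptotically. Its proof builds on Watanabe's standard form, supplemented with logarithmic coordinates on a simplex. Boucksom and Jonsson (2017) used such coordinates to study degenerating volume forms in complex geometry.

Our main result is Theorem 2, which classifies the smooth copulas that the limit can equal with positive probability. Singular models produce many new limiting copulas, but they do not retain any new smooth ones. Any dependence in a retained smooth copula either comes from a nonsingular block of the Fisher information or involves only completely unidentified parameters.

Section 2 presents Theorem 1 with three illustrations. Section 3 presents Theorem 2, shows why its main conditions are needed and discusses its consequences for elicitation. Section 4 concludes, and the theorems are proved in Appendices A and B.

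## 2 Limiting Posterior Dependence

### 2.1 Background

Let $\Theta=\Theta_1\times\dots\times\Theta_d$ be a product of nondegenerate intervals, which may be unbounded and may contain their endpoints. Let $m(y\mid\theta)$ be densities with respect to a $\sigma$-finite measure on a Euclidean space, continuous in $\theta$ for each $y$. The data $Y_1,\dots,Y_n$ are drawn independently from $q=m(\cdot\mid\theta_0)$, where $\theta_0$ is any point of $\Theta$. The identified set is
$$\Theta_0=\{\theta\in\Theta: m(\cdot\mid\theta)=q \text{ almost everywhere}\}.$$
We write $p$ for the prior density, $\Pi_n$ for the posterior and $C_n$ for the copula of $\Pi_n$. The inner product and norm of $L^2(q)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

**Condition 1.** We have $\Theta_0\neq\Theta$. Near each $\theta'\in\Theta_0$, we have $m(\cdot\mid\theta)=q\,(1+f_\theta)$, where
$$f_\theta=\sum_\alpha b_\alpha(\theta-\theta')^\alpha\quad\text{and}\quad\sum_\alpha\|b_\alpha\|\,\varepsilon^{|\alpha|}<\infty\ \text{ for some }\varepsilon>0.$$

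**Condition 2.** For each $\varepsilon>0$, there is a compact $K\subseteq\Theta$ such that $\limsup_n E\,\Pi_n(\Theta\setminus K)\le\varepsilon$.

**Condition 3.** The prior density $p$ is continuous and positive on $\Theta$.

Condition 1 says that the model is not constant and that the likelihood ratio is analytic near the identified set. The analyticity holds for a minimal exponential family whose natural parameter is an analytic function of $\theta$ with an interior true value. This includes Gaussian factor models and latent class models with positive cell probabilities. It also holds for normal location mixtures with known variance, and for analytic regression functions with bounded covariates and normal errors. For $\theta\in\Theta_0$, the Fisher information is $\mathcal I_{ij}(\theta)=\langle\partial_if_\theta,\partial_jf_\theta\rangle$, and we make no assumption about its rank.

Condition 2 prevents posterior mass from leaving the parameter space. It is automatic when $\Theta$ is compact. Condition 3 holds when a smooth copula joins continuous positive marginal densities on open intervals.

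### 2.2 Convergence of the Posterior Copula

Let $(\varphi_i)$ be an orthonormal basis of $L^2(q)$ and $(\zeta_i)$ be independent $\mathcal N(0,1)$ variables. The randomness of a large sample is represented by the isonormal process $W(\cdot)=\sum_i\zeta_i\langle\varphi_i,\cdot\rangle$. We regard each realization of $W$ as a linear functional on the subspace where this series converges.

**Theorem 1.** *Suppose Conditions 1, 2 and 3 hold. There are a $\sigma$-finite measure space $(\Omega,\mu)$ and maps $\vartheta:\Omega\to\Theta_0$, $H:\Omega\to L^2(q)$ and $X:\Omega\to\mathbb R^d$, none of which depends on the prior, with the following properties.*

*(a) Almost surely,*
$$d\nu_W\propto\exp\{W(H)-\tfrac12\|H\|^2\}\,p(\vartheta)\,d\mu\tag{1}$$
*defines a probability measure under which $X$ has continuous marginals. If $C_\infty$ is the copula of $X$ under $\nu_W$, then $C_n$ converges in distribution to $C_\infty$ in the uniform norm.*

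*(b) Let $\Theta^*\subseteq\Theta_0$ be the support of $\vartheta$ under $\mu$. For two priors $p_1$ and $p_2$ that satisfy Conditions 2 and 3, the total variation distance between their posteriors tends to zero in probability if and only if $p_1/p_2$ is constant on $\Theta^*$.*

Appendix A constructs these objects explicitly. The map $\vartheta$ gives the limiting value of the parameter, and $H$ gives the limit of $\sqrt n f_\theta$. The variable $X_j$ encodes the point that $\theta_j$ approaches, the side and rate of approach, and the constant multiplying that rate. The rate can itself vary across posterior draws.

### 2.3 Illustration with Three Singular Models

In each of these examples, $q$ is the $\mathcal N(0,1)$ density, $\delta=n^{-1/2}$ and $\zeta\sim\mathcal N(0,1)$. The prior is any density that satisfies Condition 3.

We first consider the model $\mathcal N(\theta_1\cdots\theta_d,1)$ on $[0,1]^d$. The construction in Appendix A applies with the identity map as the only chart. It shows that $\theta_j=\delta^{s_j+o(1)}$, where $s$ is uniform on the simplex $\{s_j>0,\ \sum_js_j=1\}$. The limiting posterior rank of $\theta_j$ is $(1-s_j)^{d-1}$, and so
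$$C_\infty(u)=\Big(\sum_{j=1}^du_j^{1/(d-1)}-d+1\Big)_+^{d-1}.\tag{2}$$
This is the Clayton copula with parameter $-1/(d-1)$. It is nonrandom and has no density.

We next consider the mixture $(1-\theta_1)\mathcal N(0,1)+\theta_1\mathcal N(\theta_2,1)$ on $[0,1]\times[-1,1]$. There is one chart for each sign of $\theta_2$, and their limiting weights are proportional to $\int_0^\infty e^{\pm t\zeta-t^2/2}dt$. The posterior probability that $\theta_2<0$ therefore converges in distribution to $\varpi=\Phi(-\zeta)$, which is uniform on $(0,1)$. In both charts, $\theta_1=\delta^{s+o(1)}$ and $|\theta_2|=\delta^{1-s+o(1)}$ with $s$ uniform. Hence $C_\infty$ is supported on the segments that join $(0,0)$ and $(0,1)$ to $(1,\varpi)$. Its Kendall's $\tau$ is $\varpi^2-(1-\varpi)^2=2\varpi-1$. Across repeated samples, the posterior Kendall's $\tau$ is thus asymptotically uniform on $(-1,1)$.

Finally, we consider two variance components through the model $\mathcal N(0,1+\theta_1^2+\theta_2^2)$ on $[0,1]^2$. For $v=n^{1/4}\theta$, we have $\sqrt nf_\theta(y)\to|v|^2(y^2-1)/2$. The limiting posterior density of $v$ is proportional to
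$$\exp\{\zeta|v|^2/\sqrt2-|v|^4/4\},\qquad v\in(0,\infty)^2.\tag{3}$$
Its copula is smooth for each $\zeta$. It approaches independence as $\zeta\to-\infty$ and countermonotonicity as $\zeta\to\infty$.

## 3 Retention of Prior Dependence

### 3.1 Dependence Structures That Can Be Retained

We say that a prior copula $C$ is *retained* if $C_n\to C$ in probability. This notion concerns the whole copula, whereas Hagar and Stevens (2023) defined chronic rejection through Kendall's $\tau$. Each limit in Section 2.3 is random or lacks a density, so none of those models retains a smooth copula. The next theorem explains this pattern. Its hypothesis is weaker than retention, and $C$ need not be the prior copula.

**Theorem 2.** *Suppose Conditions 1, 2 and 3 hold, and let $C$ be a smooth copula such that $\Pr(C_\infty=C)>0$. Then $C_n\to C$ in probability. Moreover, there are a nonempty set $A\subseteq\{1,\dots,d\}$ with complement $B$, a possibly empty set $G\subseteq A$ and a point $\eta\in\Theta_A=\prod_{j\in A}\Theta_j$ such that*
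$$C(u)=C^{Ga}_R(u_G)\times\prod_{j\in A\setminus G}u_j\times C_B(u_B),\tag{4}$$
*where empty factors equal one and the following statements hold.*

*(a) We have $(\eta,\theta_B)\in\Theta_0$ for every $\theta_B\in\Theta_B$, and $C_B$ is the copula of the conditional prior density proportional to $p(\eta,\theta_B)$.*

*(b) The block $\mathcal I_{GG}(\eta,\theta_B)$ of the Fisher information is nonsingular and does not depend on $\theta_B$, and $R$ is the correlation matrix of its inverse.*

The proof in Appendix B has three main ideas. First, a completeness argument in the spirit of Basu (1955) shows that every exponential tilt of the measure in (1) has copula $C$. Second, a Jacobian identity shows that the exponents in the convergence rates of the $d$ coordinates have a constant sum. Because $C$ has a positive density, each exponent must then be constant, and $H$ becomes a weighted homogeneous polynomial.

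Third, this homogeneity converts asymptotic retention into *exact* retention, at every signal strength, in an auxiliary Gaussian experiment. The true parameter of that experiment can be drawn from a continuous prior, which moves it away from the singularity. We then let the signal strength grow and examine the local dependence function of Holland and Wang (1987).

We say that $C$ has a *Gaussian factor* if $C(u)=C^{Ga}_R(u_A)\,C_B(u_B)$ for some nonempty $A$ with complement $B$. A single coordinate that is independent of the others counts as such a factor.

**Corollary 1.** *Let $C$ be a smooth copula.*

*(a) If $C$ has no Gaussian factor, then for every model, true parameter and prior that satisfy Conditions 1, 2 and 3,*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \Pr\big(\sup_u|C_n(u)-C(u)|\le\varepsilon\big)=0.$$

*(b) If $C$ has a Gaussian factor, then some model and some prior with copula $C$ satisfy those conditions and have $C_n=C$ for all $n$.*

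**Proof of Corollary 1.** By Theorem 1 and the portmanteau theorem, the limit in (a) is at most $\Pr(C_\infty=C)$. This probability is zero by Theorem 2. For (b), join standard normal marginals with $C$ and use the model $\mathcal N(\theta_A,R)$. Under the posterior, $\theta_A\sim\mathcal N(n\bar Y/(n+1),R/(n+1))$ independently of $\theta_B$, which keeps its prior distribution. ∎

Part (a) covers every smooth non-Gaussian copula whose coordinates cannot be divided into two independent groups.

### 3.2 Role of the Conditions

The limit in (2) shows that Theorem 2 requires some regularity of $C$. The next three examples concern the other features of the theorem.

*Analyticity cannot be weakened to infinite differentiability.* Let $b$ be a $C^\infty$ function that vanishes on $(-\infty,1/2]$ and is positive elsewhere. Consider the model $\mathcal N(b(\theta_1)+b(\theta_2),1)$ on $(0,1)^2$, with $\theta_0\in(0,1/2]^2$. The likelihood ratio equals one on this square, tends to zero elsewhere and is at most $\exp(n\bar Y^2/2)=O_P(1)$. The posterior therefore converges in total variation to the prior conditioned on the square. Clayton copulas with positive parameter are invariant under this conditioning (Oakes, 2005), so a Clayton prior with uniform marginals is retained.

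*The model must be correctly specified.* Fit the model $\mathcal N(|\theta|^4,1)$ on $[-1,1]^2$ to data from $\mathcal N(-1,1)$. In terms of $v=n^{1/4}\theta$, the log-likelihood is $\bar Y|v|^4-|v|^8/(2n)$ up to a constant. The posterior of $v$ converges to the density proportional to $\exp(-|v|^4)$, whose copula is smooth and nonrandom. The mixed derivative of this log-density is $-8v_1v_2$, which changes sign. That cannot happen under a Gaussian copula, whatever the marginals.

*The theorem concerns the full parameter vector.* Let $\Theta=[0,1]^6$, and let the data be trivariate normal with identity covariance and mean
$$(\theta_1^3\theta_3^6,\ \theta_2^3\theta_4^6,\ \theta_1\theta_2\theta_5^2\theta_6^2),$$
whose true value is zero. Write this mean as $\delta t$, and let $\theta_j=\delta^{s_j}$ for $j=1,2,5$. Then $d\theta\propto(t_1t_2)^{-5/6}t_3^{-1/2}\,ds\,dt$, and the likelihood depends only on $t$. By dominated convergence, as in Appendix A.3, $s$ is asymptotically uniform on
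$$\{0<s_1,s_2<1/3,\quad 0<2s_5<1-s_1-s_2\}.$$
Thus $(s_1,s_2)$ has limiting density proportional to $1-s_1-s_2$ on $(0,1/3)^2$. The limiting copula of $(\theta_1,\theta_2)$ is smooth and nonrandom. Its density is bounded and nonconstant, so it is not Gaussian.

### 3.3 Practical Implications

Corollary 1 limits what can be achieved by enriching a likelihood to match an elicited prior. A richer model can change the matrix $R$, and it may thereby accommodate elicited values of Kendall's $\tau$. Within our conditions, however, no model makes a $t$-copula the limiting dependence structure of $\theta$. This can be explained to a practitioner before the likelihood is chosen and without a guess for $\theta_0$.

Theorem 1(b) identifies what is worth eliciting for large samples, namely the relative values of the prior density on $\Theta^*$. This set can be much smaller than the identified set. The first two models in Section 2.3 are not identified, yet $\Theta^*$ is a single point and the prior is forgotten entirely.

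Posterior dependence also requires careful interpretation at a singularity. In the mixture example, the posterior Kendall's $\tau$ exceeds $0.8$ in absolute value for about one large sample in five, and its sign is determined by sampling noise.

## 4 Discussion

We have shown that the posterior copula of an analytic model has a limit in distribution, and we have classified its smooth nonrandom limits. The special role of Gaussian copulas observed by Hagar and Stevens (2023) extends beyond asymptotically normal posteriors. They derived a Gaussian limit from nonsingular information. Theorem 2 shows that retention of a smooth copula forces nonsingular information for the learned parameters that remain dependent.

Several questions remain open. Condition 3 excludes priors that vanish or diverge where the posterior concentrates, as some shrinkage priors do. We have not classified nonrandom limits without a smooth density, such as (2). The examples in Section 3.2 also show that misspecified models and subvectors admit larger classes of smooth limits, which we have not characterized.

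## Appendix A: Proof of Theorem 1

Lemmas A.1 and A.2 adapt the standard form of Watanabe (2009) to our conditions, with the coordinate functions resolved along with the likelihood. Throughout, $\delta=n^{-1/2}$ and $L_n(\theta)=\prod_{i\le n}m(Y_i\mid\theta)/q(Y_i)$.

### A.1 Monomial Charts

We use the following form of Hironaka's (1964) theorem (Watanabe, 2009, Theorem 2.3). Let $F$ be real analytic and nonconstant near $\theta'\in\mathbb R^d$, with $F(\theta')=0$. There is a proper analytic map $g$ from a $d$-dimensional analytic manifold to a neighbourhood of $\theta'$ that is an isomorphism over $\{F\ne0\}$. Each point of $g^{-1}(\theta')$ is the origin of local coordinates in which $F\circ g$ and $\det Dg$ are monomials times nonvanishing analytic functions.

**Lemma A.1.** *Under Condition 1, there are a continuous $\chi:\Theta\to[0,1]$ that equals one near $\Theta_0$ and a countable family of charts $(g,w)$ with the following properties.*

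*(i) Each $g$ maps $[0,1]^d$ into $\Theta$, and*
$$f_{g(z)}=z^ka(z),\qquad g_j(z)=g_j(0)+z^{\beta_j}\rho_j(z),\qquad|\det Dg(z)|=z^{h-1}\rho_0(z).$$
*Here $k,\beta_1,\dots,\beta_d$ are nonzero multi-indices and all $h_i\ge1$. The $L^2(q)$-valued function $a$ and the real functions $\rho_0,\dots,\rho_d$ are nowhere zero. They are given by power series that converge absolutely on $[-2,2]^d$.*

*(ii) Each $w\ge0$ is continuous on $[0,1]^d$ with $w(0)>0$, and for measurable $\psi\ge0$,*
$$\int_\Theta\psi\chi\,d\theta=\sum_{\text{charts}}\int_{[0,1]^d}\psi(g(z))\,z^{h-1}w(z)\,dz.$$

*(iii) Each compact subset of $\Theta$ meets $g(\{w>0\})$ for only finitely many charts.*

**Proof.** The set $\Theta_0$ is closed in $\Theta$. By analytic continuation, its relative interior is also closed in $\Theta$. That interior is empty because $\Theta$ is connected and $\Theta_0\neq\Theta$. For $\theta'\in\Theta_0$, we can therefore apply Hironaka's theorem to
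$$F(\theta)=\|f_\theta\|^2\prod_j(\theta_j-\theta_j').$$
By unique factorization, each factor of $F\circ g$ is locally a monomial times a nonvanishing function. The monomial for the nonnegative factor $\|f_{g(z)}\|^2$ has the form $z^{2k}$. For every $\varphi\in L^2(q)$, the analytic function $\langle\varphi,f_{g(z)}\rangle$ is then $O(|z^k|)$ and hence divisible by $z^k$. Thus $f_{g(z)}=z^ka(z)$ with $a$ analytic and nonvanishing. We rescale the coordinates so that all series converge as required.

Finitely many coordinate cubes $(-1,1)^d$ cover the compact set $g^{-1}(\theta')$. By properness, they cover $g^{-1}(\overline N)$ for every sufficiently small open ball $N$ about $\theta'$. On each open orthant of a cube, the signs of $g_j-\theta_j'$ are constant. When the cubes are small, each orthant is therefore mapped either into $\Theta$, together with its closure, or into the complement of $\Theta$. We keep the former orthants and reflect them onto $[0,1]^d$.

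Choose countably many of the balls $N$ that cover $\Theta_0$ and are locally finite in $\Theta$. Take continuous functions, positive exactly on these balls, whose sum $\chi$ is at most one and equals one near $\Theta_0$. For each ball, take a continuous partition of unity on $g^{-1}(\overline N)$ whose members are positive exactly on the corresponding cubes. Multiplying these two weights by $\rho_0$ gives $w$, and (ii) follows by a change of variables. ∎

### A.2 The Likelihood on a Chart

On a chart, let $\xi_n(z)=\delta\sum_{i\le n}a(z)(Y_i)$ and $t=z^k/\delta$. Whenever $W$ is applied to an analytic $L^2(q)$-valued function, we use the analytic version obtained by applying $W$ to its Taylor coefficients. By Fubini's theorem, this almost surely agrees with the series definition at almost every argument.

**Lemma A.2.** *The processes $\xi_n$ converge in distribution to $W(a)$ in the uniform norm, jointly over the charts. On each chart and for each $T<\infty$,*
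$$\log L_n(g(z))=t\,\xi_n(z)-\tfrac12t^2\|a(z)\|^2+o_P(1)\quad\text{uniformly on }\{t\le T\}.$$
*Each chart also has a constant $b>0$ such that, with probability tending to one,*
$$\log L_n(g(z))\le t\sup|\xi_n|-bt^2\quad\text{for all }z.$$

**Proof.** Write $a(z)=\sum_\alpha a_\alpha z^\alpha$. The coefficients have mean zero, and $\bar a=\sum_\alpha|a_\alpha|$ belongs to $L^2(q)$. Omitting the terms with $|\alpha|>N$ changes $\xi_n$ or $W(a)$ by at most $\sum_{|\alpha|>N}\|a_\alpha\|$ in expected uniform norm. The first assertion follows from the multivariate central limit theorem.

By continuity, $\log L_n(g(z))=\sum_i\log\{1+\delta t\,a(z)(Y_i)\}$ for all $z$, almost surely. We have $\delta\max_i\bar a(Y_i)=o_P(1)$, and the uniform law of large numbers applies to $a(z)^2$. A Taylor expansion gives the second assertion.

For the last assertion, we use
$$\log(1+y)\le y-\tfrac14\min(y^2,1)\quad\text{and}\quad\min(z^{2k}a^2,1)\ge z^{2k}\min(a^2,1).$$
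The sample mean of $\min(a(z)^2,1)$ converges uniformly to a continuous positive function of $z$. ∎

By Skorokhod's representation theorem, we may place $W$ and the samples of different sizes on one probability space so that $\xi_n\to W(a)$ uniformly on every chart, almost surely.

### A.3 The Limiting Measure

Lemma A.1(ii) lifts $\Pi_n$ to a probability measure $\tilde\Pi_n$ on the disjoint union of the charts and a copy of $\Theta$. This copy carries the remainder $(1-\chi)\Pi_n$.

Fix a chart and let $\lambda=\min_ih_i/k_i$. We order the coordinates so that the minimum is attained exactly for $i\le\ell$. We write $x=(z_{\ell+1},\dots,z_d)$, and a bar over a multi-index denotes its last $d-\ell$ entries. We substitute
$$z_i=\delta^{s_i/k_i}\ \ (i<\ell),\qquad z_\ell=\big(\delta^{s_\ell}\,t\,x^{-\bar k}\big)^{1/k_\ell},\qquad s_\ell=1-\sum_{i<\ell}s_i.\tag{A.1}$$
Then $z^k=\delta t$ and
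$$z^{h-1}dz=\delta^\lambda|\log\delta|^{\ell-1}\,\frac{t^{\lambda-1}x^{\bar h-\lambda\bar k-1}}{k_1\cdots k_\ell}\,ds\,dt\,dx,\tag{A.2}$$
where $ds=ds_1\cdots ds_{\ell-1}$. We call $\delta^\lambda|\log\delta|^{\ell-1}$ the *order* of the chart. The power of $x$ in (A.2) is integrable because $h_i>\lambda k_i$ for $i>\ell$.

The new variables range over $s_1,\dots,s_{\ell-1}>0$, $t>0$ and $x\in(0,1)^{d-\ell}$, subject to $\delta^{s_\ell}t<x^{\bar k}$. The indicator of this constraint converges almost everywhere to that of $s_\ell>0$. We call the limiting region the *cell* of the chart. On the cell, $z\to(0,x)$, and we define
$$d\mu=\frac{w(0,x)\,t^{\lambda-1}x^{\bar h-\lambda\bar k-1}}{k_1\cdots k_\ell}\,ds\,dt\,dx,\qquad\vartheta=g(0,x),\qquad H=t\,a(0,x).$$

For $\delta\le e^{-1}$, the constraint implies that $\sum_{i<\ell}s_i\le1+\log^+(1/t)$. This inequality and Lemma A.2 supply an integrable dominating function. After division by its order, the measure $L_n(g)\,p(g)\,z^{h-1}w\,dz$ therefore converges to
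$$\exp\{W(H)-\tfrac12\|H\|^2\}\,p(\vartheta)\,d\mu\tag{A.3}$$
in total variation, in probability. The mass of (A.3) on the cell is finite. It is positive because $w(0)>0$.

We control the remainder with the testing argument of Schwartz (1965). For $\theta'\notin\Theta_0$, some event has different probabilities under $\theta'$ and $\theta_0$. Scheffé's lemma and Hoeffding's inequality give tests whose errors are exponentially small uniformly near $\theta'$. A finite cover and Fubini's theorem then show that $\int_K(1-\chi)L_np\,d\theta$ is exponentially small in probability for each compact $K$. Hence
$$\Pi_n(K)\le\tilde\Pi_n(\mathcal A_K)+o_P(1),$$
where $\mathcal A_K$ is the finite collection of charts in Lemma A.1(iii).

Fix $\varepsilon<1$ and choose $K$ as in Condition 2, so that $\liminf_nE\,\tilde\Pi_n(\mathcal A_K)\ge1-\varepsilon$. No chart can then have asymptotically larger order than all members of $\mathcal A_K$. A largest order thus exists. We let $\Omega$ be the disjoint union of the cells with that order. This definition does not involve the prior.

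Let $\mathcal Z$ be the mass of (A.3) on $\Omega$, and let $\mathcal Z_K$ be its mass on the cells of $\Omega$ that come from $\mathcal A_K$. Comparing $\mathcal A_K$ with increasing finite collections of charts gives $E(\mathcal Z_K/\mathcal Z)\ge1-\varepsilon$. Since $\varepsilon$ is arbitrary, $\mathcal Z<\infty$ almost surely and $\nu_W$ is well defined.

Conditionally on $\mathcal A_K$, the measure $\tilde\Pi_n$ converges to $\nu_W$ by (A.3). In the limit, both measures have expected mass at most $\varepsilon$ elsewhere. It follows that, in the coordinates (A.1),
$$\|\tilde\Pi_n-\nu_W\|_{TV}\to0\quad\text{in probability}.\tag{A.4}$$

### A.4 Convergence of Ranks

**Proof of Theorem 1(a).** For $\omega=(s,t,x)\in\Omega$ and large $n$, let $\theta^{(n)}(\omega)=g(z)$ with $z$ given by (A.1). Lemma A.1(i) yields
$$\theta^{(n)}_j=g_j(0)+\delta^{r_j(s)}\{V_j(t,x)+o(1)\},\tag{A.5}$$
where
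$$r_j(s)=\sum_{i\le\ell}\frac{\beta_{ji}s_i}{k_i},\qquad V_j(t,x)=(t\,x^{-\bar k})^{\beta_{j\ell}/k_\ell}\,x^{\bar\beta_j}\rho_j(0,x)\ne0.$$
On each cell, we give coordinate $j$ the label
$$\tilde X_j=\begin{cases}(\vartheta_j,\ 0,\ 0)&\text{if }r_j\equiv0,\\ (\vartheta_j,\ \operatorname{sgn}(V_j)/r_j(s),\ 0)&\text{if }r_j\text{ is nonconstant},\\ (\vartheta_j,\ \operatorname{sgn}(V_j)/r_j,\ V_j)&\text{if }r_j\text{ is a positive constant},\end{cases}$$
and we order the labels lexicographically.

In the first case, $\vartheta_j=g_j(0)+V_j$ is a nonconstant analytic function of $x$. In the other two cases, $\vartheta_j=g_j(0)$. In the second case, $r_j$ is a nonconstant affine function of $s$, and in the third, $V_j$ is strictly monotone in $t$. Thus the first, second and third entries of the label have no atoms in the first, second and third cases, respectively.

For almost every pair $(\omega,\omega')$, the labels therefore differ. Apart from a null set, their first entries agree only if neither is in the first case, and their first two entries agree only if both are in the third case. By (A.5), $\theta_j^{(n)}(\omega)$ and $\theta_j^{(n)}(\omega')$ are eventually in the same order as their labels.

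The labels lie in a countable union of lines. This union consists of $\mathbb R\times\{(0,0)\}$, the lines $\{g_j(0)\}\times\mathbb R\times\{0\}$ for all charts, and the lines $\{(g_j(0),\pm1/r_j)\}\times\mathbb R$ for the third case. Take a probability measure on this union that has a positive density on every line. Its lexicographic distribution function is strictly increasing on the union. Applying that function to $\tilde X_j$ gives a real variable $X_j$ with the same ordering and no atoms.

Every subsequence has a further subsequence along which (A.4) holds almost surely. Fix an outcome for which it holds, and let $F_{n,j}$ be the $j$th marginal distribution function of $\Pi_n$. For almost every $\omega$, dominated convergence gives
$$F_{n,j}(\theta_j^{(n)}(\omega))=\nu_W\{\omega':\theta_j^{(n)}(\omega')\le\theta_j^{(n)}(\omega)\}+o(1)\longrightarrow\nu_W\{\omega':X_j(\omega')\le X_j(\omega)\}.$$
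Together with (A.4), this shows that $C_n\to C_\infty$ weakly, and hence uniformly. ∎

**Proof of Theorem 1(b).** Both posteriors are lifted by the same Markov kernel and recovered by the same projection. Lifting therefore preserves their total variation distance. By (A.4), this distance converges to the distance between the two versions of (1). These versions coincide exactly when $(p_1/p_2)(\vartheta)$ is constant $\mu$-almost everywhere. By continuity, this means that $p_1/p_2$ is constant on $\Theta^*$. ∎

## Appendix B: Proof of Theorem 2

Throughout this appendix, $C$ is smooth with density $c$, and $\Pr(C_\infty=C)>0$.

### B.1 Invariance under Exponential Tilting

Let $L$ be a Borel linear functional on a Borel subspace of $L^2(q)$ that contains $H(\omega)$ for $\mu$-almost every $\omega$. We call $L$ *admissible* if (1) defines a probability measure $\nu_L$ when $W$ is replaced by $L$. Both $W$ and $-W$ are almost surely admissible, so $L=0$ is admissible by the Cauchy–Schwarz inequality.

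**Lemma B.1.** *For every admissible $L$, the copula of $X$ under $\nu_L$ is $C$.*

**Proof.** Fix a multi-index $\alpha$ and let $N=1+|\alpha|$. The moment of order $\alpha$ of the copula under $\nu_L$ is the $\nu_L^{\otimes N}$-probability of an event $E_\alpha$ that does not depend on $L$. In this event, for each $j$, the first draw exceeds $\alpha_j$ separate further draws in coordinate $j$.

Let $\sigma$ be the image of the finite signed measure $(1_{E_\alpha}-\int u^\alpha dC)\,\nu_0^{\otimes N}$ under the map $(\omega^1,\dots,\omega^N)\mapsto\sum_iH(\omega^i)$. The moment under $\nu_L$ equals that of $C$ exactly when $\int e^Ld\sigma=0$. Since moments determine a copula, it suffices to show that $\sigma=0$.

By Fubini's theorem and our hypothesis, some realization of $W$ has the following property for every $k$. The functional $W+\sum_{i\le k}y_i\langle\varphi_i,\cdot\rangle$ is admissible for almost every $y\in\mathbb R^k$, and it yields the copula $C$ for a set of $y$ with positive Lebesgue measure. By Hölder's inequality, it is admissible for all $y$. The Laplace transform
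$$y\mapsto\int\exp\Big\{\sum_{i\le k}y_i\langle\varphi_i,\cdot\rangle\Big\}\,e^W\,d\sigma$$
is thus analytic on $\mathbb R^k$ and vanishes on a set of positive measure, so it vanishes identically. All finite-dimensional projections of $e^W\sigma$ are therefore zero, and $\sigma=0$. ∎

In particular, $C_\infty=C$ almost surely, so $C_n\to C$ in probability.

### B.2 Reduction to a Polynomial Model

Because $c$ is positive, the law of $X$ under $\nu_0$ has the same null sets as the product of its marginals.

**Lemma B.2.** *Each $r_j$ is constant on all of $\Omega$, and $\sum_jr_j=\lambda$. Moreover, $\ell=1$.*

**Proof.** Fix a cell and condition $\nu_0$ on it. The conditional law of $X$ is absolutely continuous with respect to a product measure, and hence with respect to the product of its own marginals.

Let $J$ be the set of $j$ for which $r_j$ is nonconstant on this cell. Define $\Xi_j=r_j(s)$ for $j\in J$ and $\Xi_j=\log|V_j(t,x)|$ otherwise. Each $\Xi_j$ is a function of $X_j$. It is also a nonconstant analytic function on the cell, so it has a Lebesgue density. The vector $\Xi$ therefore has a Lebesgue density. By Sard's theorem, its Jacobian with respect to $(s,t,x)$ is nonsingular at some point.

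The coordinates $\Xi_J$ depend only on $s$, and the others depend only on $(t,x)$. Hence $|J|=\ell-1$, and both diagonal blocks of the Jacobian are nonsingular at that point. For a fixed $\delta<1$, now consider the $d$ functions
$$\log|z^{\beta_j}\rho_j(0,x)|=r_j(s)\log\delta+\log|V_j(t,x)|.$$
Their Jacobian with respect to $(s,t,x)$ is block triangular with the same diagonal blocks, up to a factor of $\log\delta$. It too is nonsingular at that point. With respect to $(\log z_1,\dots,\log z_d)$, their Jacobian is $M(0,x)$, where
$$M_{ji}(z)=\frac{\partial\log|g_j(z)-g_j(0)|}{\partial\log z_i}=\beta_{ji}+z_i\,\partial_i\log|\rho_j(z)|.$$

The matrix $M$ is continuous on $[0,1]^d$. By Lemma A.1(i), $|\det M(z)|$ equals $z^{h-\sum_j\beta_j}$ times a continuous positive function. Since $\det M(0,x)\ne0$ for some $x\in(0,1)^{d-\ell}$, we must have $h_i=\sum_j\beta_{ji}$ for $i\le\ell$. Consequently,
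$$\sum_jr_j(s)=\sum_{i\le\ell}\frac{h_i}{k_i}s_i=\lambda.$$

This identity holds on every cell, and $r_j$ is a function of $X_j$. The identity therefore also holds almost surely under the product of the marginals of $X$. Independent variables with a constant sum are constant. Every cell has positive measure, so each $r_j$ is constant on $\Omega$. Then $J$ is empty and $\ell=1$. ∎

Let $A=\{j:r_j>0\}$, which is nonempty, and let $B$ be its complement. For $j\in B$, let $\Lambda_j$ be the interior of $\Theta_j$. For $j\in A$, let $S_j$ be the countable set of values of $\vartheta_j$, and define
$$\Lambda_j=\{(\eta_j,v_j):\eta_j\in S_j,\ v_j\in T(\eta_j)\}$$
with the lexicographic order. Here $T(\eta_j)$ is $\mathbb R$, $(0,\infty)$ or $(-\infty,0)$ when $\eta_j$ is an interior point, the left endpoint or the right endpoint of $\Theta_j$, respectively.

Each $\Lambda_j$ is an ordered disjoint union of open intervals, which we equip with Lebesgue measure. We write points of $\Lambda=\prod_j\Lambda_j$ as $(\eta,v,\theta_B)$. We call the set of points with a given $\eta$ a *sheet*.

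**Lemma B.3.** *For each $\eta\in\prod_{j\in A}S_j$, we have $\{\eta\}\times\Theta_B\subseteq\Theta_0$. The map $(\vartheta_A,V_A,\vartheta_B)$ sends $\mu$ to Lebesgue measure on $\Lambda$. In these coordinates, $H$ is almost everywhere equal to*
$$H(\eta,v,\theta_B)=\sum_{\alpha:\ \sum_{j\in A}r_j\alpha_j=1}\frac{v^\alpha}{\alpha!}\,\partial_A^\alpha f_{(\eta,\theta_B)}.\tag{B.1}$$

**Proof.** The event $\{\vartheta_A=\eta\}$ has positive probability under the product of the marginals, and hence under $\nu_0$. On each of its cells, $\vartheta\in\Theta_0$, and $\vartheta_B$ has a Lebesgue density by the preceding proof. When $B$ is nonempty, the set $\{\theta_B:(\eta,\theta_B)\in\Theta_0\}$ thus has positive Lebesgue measure. Analyticity shows that its relative interior is nonempty and closed in $\Theta_B$, so the set is all of $\Theta_B$.

Let $\psi(v,\theta_B,\varphi)$ be bounded and continuous. Suppose that it vanishes unless $(v,\theta_B)$ lies in a fixed compact set and $\varphi$ lies in a fixed bounded subset of $L^2(q)$. Write $\delta^rv=(\delta^{r_j}v_j)_{j\in A}$. Equations (A.2) and (A.5), applied to finitely many charts, give
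$$\delta^{-\lambda}\int\psi\big(\delta^{-r}(\theta_A-\eta),\theta_B,f_\theta/\delta\big)\chi(\theta)\,d\theta\longrightarrow\int_{\{\vartheta_A=\eta\}}\psi(V_A,\vartheta_B,H)\,d\mu.$$
Because $\sum_jr_j=\lambda$, the left side equals
$$\int\psi\big(v,\theta_B,\delta^{-1}f_{(\eta+\delta^rv,\theta_B)}\big)\,dv\,d\theta_B\tag{B.2}$$
for small $\delta$, where the integral is over the sheet of $\eta$.

Expand $f$ in powers of $\theta_A-\eta$, and give the power $\alpha$ the weight $\sum_jr_j\alpha_j$. Suppose that a coefficient of weight less than one were not identically zero in $\theta_B$. The norm of the last argument in (B.2) would then diverge almost everywhere. The limit would be zero for every $\psi$, which contradicts $\mu(\vartheta_A=\eta)>0$. The last argument therefore converges to (B.1). Equating the two limits for all $\psi$ proves the lemma. ∎

Each $X_j$ is a strictly increasing function of the corresponding coordinate of $\Lambda$. From now on, we identify $\Omega$ with $\Lambda$ and write its points as $\omega=(\omega_1,\dots,\omega_d)$. Derivatives and translations are taken within a sheet. The measure $\nu_0$ has density
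$$\pi^0(\omega)\propto\exp\{-\tfrac12\|H(\omega)\|^2\}\,p(\eta,\theta_B).\tag{B.3}$$

We set $\iota_j(\omega)=0$ if $\partial_jH$ vanishes identically on the sheet of $\omega$, and $\iota_j(\omega)=1$ otherwise. Since (B.3) is integrable, $\iota_j\equiv1$ for $j\in A$.

### B.3 An Experiment with Exact Retention

For $\kappa\ge0$, draw $\omega\sim\pi^0$ independently of $W$ and observe $Z=\kappa\langle H(\omega),\cdot\rangle+W$. By the Cameron–Martin formula, the posterior density in this experiment is
$$\pi^\kappa\propto\exp\{\kappa Z(H)-\tfrac12(1+\kappa^2)\|H\|^2\}\,p(\eta,\theta_B).$$
The coordinatewise increasing map $v_j\mapsto(1+\kappa^2)^{r_j/2}v_j$ multiplies $H$ by $(1+\kappa^2)^{1/2}$. It therefore sends $\pi^\kappa$ to $\nu_L$ with $L=\kappa(1+\kappa^2)^{-1/2}Z$. By Lemma B.1, *for every $\kappa$, the posterior $\pi^\kappa$ almost surely has copula $C$.*

Let $\pi_j^\kappa$ and $F_j^\kappa$ be its marginal densities and distribution functions, and let $F^\kappa=(F_1^\kappa,\dots,F_d^\kappa)$. Then
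$$\pi^\kappa(\omega)=c(F^\kappa(\omega))\prod_j\pi_j^\kappa(\omega_j)\tag{B.4}$$
almost everywhere. The ratio $\pi^\kappa/c(F^\kappa)$ is continuous and positive. The marginal densities thus have continuous positive versions, for which (B.4) holds everywhere.

For $i\ne j$, let $\gamma_{ij}=\partial_i\partial_j\log c$. Let $D_{ij}$ denote the limit of mixed second difference quotients in coordinates $i$ and $j$. These differences cancel the marginal terms in the logarithm of (B.4), so
$$D_{ij}\log\pi^\kappa(\omega)=\gamma_{ij}(F^\kappa(\omega))\,\pi_i^\kappa(\omega_i)\,\pi_j^\kappa(\omega_j).\tag{B.5}$$
In particular, the left side exists and is continuous even if $p$ is not differentiable. With $c_{-j}(u_{-j})=\int_0^1c(u)\,du_j$, we also have
$$\pi^\kappa(\omega_j\mid\omega_{-j})=\pi_j^\kappa(\omega_j)\,\frac{c(u)}{c_{-j}(u_{-j})},\qquad u=F^\kappa(\omega).\tag{B.6}$$

**Lemma B.4.** *For each $\varepsilon>0$, there is an $M<\infty$ such that, under the joint law of $(\omega,Z)$,*
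$$\Pr\{\pi_j^\kappa(\omega_j)<\kappa^{\iota_j(\omega)}/M\}\le\varepsilon\quad\text{for all }j\text{ and all }\kappa\ge1.$$

**Proof.** Given $Z$, the point $\omega$ has density $\pi^\kappa$. For a set $S\subseteq\Lambda_j$ of finite length $|S|$, we thus have
$$\Pr\{\omega_j\in S,\ \pi_j^\kappa(\omega_j)<1/M\}\le|S|/M.$$
Choosing $S$ to have prior probability near one handles the event $\{\iota_j(\omega)=0\}$.

Now consider the event $\{\iota_j(\omega)=1\}$. Since $F^\kappa(\omega)$ has distribution $C$, the ratio in (B.6) has a law on $(0,\infty)$ that does not depend on $\kappa$. It therefore suffices to prove the bound for the conditional density.

By analyticity, $\partial_jH\ne0$ almost everywhere on $\{\iota_j=1\}$. Up to an arbitrarily small prior probability, this set is covered by finitely many boxes $Q$ with the following property. For some unit vector $\varphi$ and some $b>0$, we have $\langle\varphi,\partial_jH\rangle\ge b$ on $Q$. If $\omega\in Q$ and $|W(\varphi)|\le T$, then $\omega_j$ belongs to
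$$\{y\in Q_j:\ |\kappa\langle\varphi,H(y,\omega_{-j})\rangle-Z(\varphi)|\le T\}.$$
This set is determined by $(Z,\omega_{-j})$ and has length at most $2T/(b\kappa)$. Conditioning on $(Z,\omega_{-j})$ gives
$$\Pr\{\omega\in Q,\ \pi^\kappa(\omega_j\mid\omega_{-j})<\kappa/M\}\le\Pr\{|W(\varphi)|>T\}+\frac{2T}{bM}.$$
We take $T$ and then $M$ sufficiently large. ∎

### B.4 Gaussian Factors

Form a graph on $\{1,\dots,d\}$ by joining $i$ and $j$ when $\gamma_{ij}\not\equiv0$. The function $\log c$ is additive over the connected components, so $C$ is the product of its marginal copulas on those components.

**Lemma B.5.** *If a connected component $G$ meets $A$ and has at least two vertices, then the marginal copula $C_G$ is a nondegenerate Gaussian copula.*

**Proof.** *Step 1: selecting outcomes.* For each edge $e=\{i,j\}$ of $G$, choose a compact set $O_e\subset(0,1)^d$ of positive measure on which $\gamma_{ij}\neq0$. Given $Z$, draw one point $\omega^e$ for each edge, independently from $\pi^\kappa$. The vectors $u^e=F^\kappa(\omega^e)$ are independent with distribution $C$. The probability that $u^e\in O_e$ for all $e$ is thus positive and does not depend on $\kappa$.

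Each pair $(\omega^e,Z)$ has the law of $(\omega,Z)$. Hence $\omega^e\sim\pi^0$, and $W^e=Z-\kappa\langle H(\omega^e),\cdot\rangle$ has the law of $W$. By these facts and Lemma B.4, we can choose a compact $K\subset\Lambda$, a compact neighbourhood $K'\subset\Lambda$ of $K$ and a constant $M$ as follows. For every $\kappa\ge1$, there is an outcome for which $\pi^\kappa$ has copula $C$ and, for all $e$ and $j$,
$$\begin{gathered}u^e\in O_e,\qquad\omega^e\in K,\qquad\|W^e(H)\|_{C^2(K')}\le M,\\ c_{-j}(u^e_{-j})\le M,\qquad\pi_j^\kappa(\omega_j^e)\ge\kappa^{\iota_j(\omega^e)}/M.\end{gathered}\tag{B.7}$$

We fix such outcomes and let $\kappa\to\infty$ along a sequence for which each $\omega^e$ converges and stays in one sheet. We also arrange that the gradient of $W^e(H)$ at $\omega^e$ converges to a vector $\zeta^e$. Let $\Gamma^e$ be the limit of the matrix $\langle\partial_iH,\partial_jH\rangle$ at $\omega^e$. Up to an additive constant,
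$$\log\pi^\kappa=\log\pi^0+\kappa W^e(H)-\tfrac12\kappa^2\|H-H(\omega^e)\|^2.\tag{B.8}$$
Locally uniformly in $y\in\mathbb R^d$, it follows that
$$\log\frac{\pi^\kappa(\omega^e+y/\kappa)}{\pi^\kappa(\omega^e)}\to y^\top\zeta^e-\tfrac12y^\top\Gamma^ey,\qquad\kappa^{-2}(D_{ij}\log\pi^\kappa)(\omega^e+y/\kappa)\to-\Gamma^e_{ij}.\tag{B.9}$$

We call coordinate $i$ *concentrated* if
$$\lim_{T\to\infty}\liminf_{\kappa\to\infty}\int_{\omega_i^e-T/\kappa}^{\omega_i^e+T/\kappa}\pi_i^\kappa=1.$$
If this holds for one edge $e$, it holds for all edges, because each $u_i^e$ stays away from zero and one.

*Step 2: if $e=\{i,j\}$ and $\iota_i(\omega^e)=1$, then $i$ and $j$ are concentrated.* By (B.5) and (B.7), $|D_{ij}\log\pi^\kappa(\omega^e)|$ is at least a positive constant times $\kappa^{1+\iota_j(\omega^e)}$. If $\iota_j(\omega^e)=0$, then (B.8) shows that this quantity equals $|D_{ij}\log\pi^0(\omega^e)|$, which is bounded. Therefore $\iota_j(\omega^e)=1$, and $\Gamma^e_{ij}\neq0$ by (B.9).

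Equations (B.5), (B.7) and (B.9) now give $\pi_j^\kappa(\omega_j^e)\le M'\kappa$ for some constant $M'$. We integrate the absolute value of (B.5) in coordinate $i$ from $\omega_i^e$ to $\omega_i^e+T/\kappa$, with the other coordinates fixed at $\omega^e_{-i}$. This yields
$$\int_{u_i^e}^{F_i^\kappa(\omega_i^e+T/\kappa)}|\gamma_{ij}(u_i,u^e_{-i})|\,du_i\ \ge\ \frac{T\,|\Gamma^e_{ij}|}{M'}+o(1).$$
For each $\varepsilon>0$, the integrand is bounded uniformly in $\kappa$ while $u_i^e\le u_i\le1-\varepsilon$. When $T$ is large enough, the upper limit must therefore eventually exceed $1-\varepsilon$. The same argument applies to the left of $\omega_i^e$, and with $i$ and $j$ exchanged.

*Step 3: if $i$ is concentrated, then $\iota_i(\omega^e)=1$ for every edge $e$.* The interquartile interval of $\pi_i^\kappa$ lies within $O(1/\kappa)$ of $\omega_i^e$. By (B.6) and (B.7), its conditional probability given $\omega_{-i}=\omega^e_{-i}$ is at least
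$$M^{-1}\int_{1/4}^{3/4}c(u_i,u^e_{-i})\,du_i,$$
which is bounded away from zero. Suppose that $\iota_i(\omega^e)=0$. The conditional density would then be proportional to $\pi^0$ on an interval of fixed length about $\omega_i^e$, and so it would be uniformly bounded there. The conditional probability would be $O(1/\kappa)$, which is a contradiction.

*Step 4: passing to the limit.* The component $G$ contains a vertex of $A$, for which $\iota_i\equiv1$. Steps 2 and 3 and connectedness show that every coordinate in $G$ is concentrated. For a fixed edge $e$, the laws of $\kappa(\omega_G-\omega_G^e)$ under $\pi^\kappa$ are thus tight.

Under $\pi^\kappa$, the vector $\omega_G$ is independent of the remaining coordinates, so its density is proportional to $\pi^\kappa(\cdot,\omega^e_{-G})$. Tightness and (B.9) imply that $\exp(y^\top\zeta^e_G-\frac12y^\top\Gamma^e_{GG}y)$ is integrable and that the rescaled laws converge to its normalization. This limit is a nondegenerate normal distribution. The copula of $\omega_G$ is $C_G$ for every $\kappa$, so $C_G$ is the copula of that normal distribution. ∎

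### B.5 Identification of the Factors

**Proof of Theorem 2.** Convergence in probability was shown in Appendix B.1. Let $\{i,j\}$ be an edge with $i\in A$. By Lemma B.5, its component has a Gaussian copula. Let $P$ be the inverse of the corresponding correlation matrix, so that $P_{ij}\ne0$.

The function $N_i=\Phi^{-1}\circ F_i^0$ is strictly increasing on $\Lambda_i$ and has a continuous positive derivative. The factor $p(\eta,\theta_B)$ in (B.3) does not depend on $v_i$. Equation (B.5) with $\kappa=0$ therefore becomes
$$\tfrac12\,\partial_i\partial_j\|H\|^2=P_{ij}\,N_i'(\omega_i)\,N_j'(\omega_j).\tag{B.10}$$

By (B.1) and (B.10), $N_i$ is a polynomial on each interval of $\Lambda_i$. A half-line would be the first or last of these intervals, and $N_i$ would have to diverge at its finite endpoint. This is impossible for a polynomial, so every interval is a full line. The increasing polynomial $N_i$ maps each such line onto $\mathbb R$, so there is only one. Thus $\Lambda_i=\mathbb R$. The same is true of $\Lambda_j$ if $j\in A$.

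Now let $v\to0$ in (B.10). The right side has a nonzero limit. Since $H(\eta,0,\theta_B)=0$ for all $\theta_B$, we obtain
$$\langle\partial_iH,\partial_jH\rangle(\eta,0,\theta_B)\neq0.$$
If $j$ belonged to $B$, then $\partial_jH$ would vanish at $v=0$. Hence no edge joins $A$ to $B$. Moreover, $\partial_iH\neq0$ at $v=0$, which requires $r_i=1$ by (B.1).

Let $G$ now denote the set of all nonisolated vertices in $A$. We have shown that $C$ factors over $G$, the individual elements of $A\setminus G$, and $B$. We have also shown that $r_i=1$ for $i\in G$. Because all weights in (B.1) are positive,
$$H=\sum_{i\in G}v_i\,\partial_if_{(\eta,\theta_B)}+\text{terms that do not involve }v_G.$$
Under $\pi^0$, the conditional log-density of $v_G$ given the other coordinates is therefore $-\frac12v_G^\top\mathcal I_{GG}(\eta,\theta_B)v_G$ plus an affine function. By independence and (B.4), this conditional density equals the marginal density of $v_G$ for all values of the other coordinates. Thus $\mathcal I_{GG}(\eta,\theta_B)$ is nonsingular and constant, and $v_G$ is normal with covariance $\mathcal I_{GG}^{-1}$. This proves (4) and part (b).

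Finally, fix any $\eta\in\prod_{j\in A}S_j$. Lemma B.3 gives $\{\eta\}\times\Theta_B\subseteq\Theta_0$. Under $\pi^0$, the vector $\theta_B$ is independent of $(\eta,v)$. For every $v$, its density is therefore proportional to
$$\exp\{-\tfrac12\|H(\eta,v,\theta_B)\|^2\}\,p(\eta,\theta_B).$$
Letting $v\to0$ shows that this density is proportional to $p(\eta,\theta_B)$, which proves part (a). ∎

## References

Athreya, K. B. and C.-R. Hwang (2010). Gibbs measures asymptotics. *Sankhyā A* 72, 191–207.

Basu, D. (1955). On statistics independent of a complete sufficient statistic. *Sankhyā* 15, 377–380.

Bochkina, N. A. and P. J. Green (2014). The Bernstein–von Mises theorem and nonregular models. *Annals of Statistics* 42, 1850–1878.

Boucksom, S. and M. Jonsson (2017). Tropical and non-Archimedean limits of degenerating families of volume forms. *Journal de l'École polytechnique, Mathématiques* 4, 87–139.

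Bras, P. (2022). Convergence rates of Gibbs measures with degenerate minimum. *Bernoulli* 28, 2431–2458.

Elfadaly, F. G. and P. H. Garthwaite (2017). Eliciting Dirichlet and Gaussian copula prior distributions for multinomial models. *Statistics and Computing* 27, 449–467.

Hagar, L. and N. T. Stevens (2023). Posterior ramifications of prior dependence structures. arXiv:2312.06437.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics* 79, 109–326.

Holland, P. W. and Y. J. Wang (1987). Dependence function for continuous bivariate densities. *Communications in Statistics: Theory and Methods* 16, 863–876.

Moon, H. R. and F. Schorfheide (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* 80, 755–782.

Nelsen, R. B. (2006). *An Introduction to Copulas* (2nd ed.). Springer.

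Oakes, D. (2005). On the preservation of copula structure under truncation. *Canadian Journal of Statistics* 33, 465–468.

Poirier, D. J. (1998). Revising beliefs in nonidentified models. *Econometric Theory* 14, 483–509.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Watanabe, S. (2018). *Mathematical Theory of Bayesian Statistics*. CRC Press.

Wilson, K. J. (2018). Specification of informative prior distributions for multinomial models using vine copulas. *Bayesian Analysis* 13, 749–766.
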